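# The Sample Complexity of Stealing a Federated Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can $K$ clients, each holding $m$ examples, learn a model through a server while the server fails to learn it? We measure secrecy by the number of labeled examples that the server needs, on top of the entire transcript, to match the clients' error $\epsilon$ within a factor of two. We bound this number over all interactive protocols, and the answer depends sharply on label noise. With noiseless labels and no shared key, $O(m\ln^2(1/\epsilon))$ labels always suffice, whatever the concept class, the number of clients or the number of rounds. At the classical PAC sample size and with a $\kappa$-bit key, the bound is $O(m\ln(1/\epsilon)+\kappa/\epsilon)$, and both terms are necessary. In agnostic learning, the clients can turn label noise into a key. For every class of VC dimension $d$ on a large domain, and $K\le\mathrm{poly}(m)$, we give a keyless, sample-optimal protocol that forces the server to use $\Omega(\min\{m,d\}/\epsilon^2)$ labels, which is the most possible. For $m\ge d$ this is the cost of learning with no transcript at all. On domains of size $O(d)$, the answer in high dimension is $\Theta(m\sqrt K)$.

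**Keywords:** Federated learning, PAC learning, Model stealing, Secret key agreement, Sample complexity

## 1 Introduction

In federated learning (FL), the clients may want to protect their model as well as their data. Zhang et al. (2023) proposed measuring the protector and the attacker in one unit, the number of samples. They sought mechanisms under which the clients can PAC learn and a semi-honest server cannot. Their lower bound for the attacker concerns the adversarial risk of a classifier trained on reconstructed examples. It leaves open what a server can learn by using the transcript in the best possible way.

We study this question for arbitrary protocols and attackers. The server sees every message, knows the distribution of unlabeled data, and can buy labeled examples. The *attack cost* is the number it must buy to reach excess error $2\epsilon$. The protector's problem is

$$
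\max_{\Pi}\ \mathrm{cost}(\Pi)\qquad\text{subject to}\qquad \text{the clients' excess error under }\Pi\text{ is at most }\epsilon. \tag{1}
$$

The server can always buy $Km$ examples and rerun the protocol alone. One might guess that $m$ examples suffice, since each client succeeds with $m$ examples and the same transcript. But the transcript was generated from that client's examples, and it may be useful only to someone who holds them. We show that the guess is right up to logarithms for noiseless labels, and can be wrong by the full factor $K$ for noisy labels.

Our contributions are the following.

- **A universal attack.** With noiseless labels, the model of any keyless protocol can be stolen with about one client's worth of labels (Theorem 4.1). Each bit of shared key adds order $1/\epsilon$ labels. Theorem 5.3 gives matching protocols.
- **Maximal attack cost without keys.** In agnostic learning, the clients can impose the full cost of learning from scratch on a computationally unbounded server. They lose nothing in the order of their own sample complexity (Theorem 5.1).
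- **A square-root law.** On small domains, the optimal agnostic cost is the geometric mean of the local and pooled sample sizes (Theorems 4.2 and 5.2).

Section 2 gives the model and summarizes the results, and Section 3 reviews earlier work. Section 4 treats the attacker and Section 5 the protector. Section 6 discusses the assumptions on the attacker. All proofs are in the appendices.

## 2 Preliminary

### 2.1 Learning scenario setting

Let $\mathcal X$ be a finite domain of arbitrary size, and let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge4$. There are $K\ge2$ clients. Client $i$ holds a batch $S_i$ of $m$ independent examples from a distribution $P$ on $\mathcal X\times\{0,1\}$. The pooled sample $S$ has size $n=Km$. Training proceeds as follows.

- The clients share a uniform $\kappa$-bit key $R$, unknown to the server. The protocol is *keyless* if $\kappa=0$. Every party also has private coins.
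- The parties exchange messages. A message may be any function of its sender's information. The transcript $T$ contains all messages and the server's coins. Its length has an arbitrary finite bound.
- Client $i$ privately outputs a classifier $h_i$.

This covers added noise, compression, sparsification and local training. It also covers encryption, whose effect against an unbounded server is measured by $\kappa$.

Write $\mathrm{err}_P(h)=\Pr_P[h(x)\ne y]$ and
$$
e_\Pi(P)=\frac1K\sum_{i=1}^K\mathbb E\,\mathrm{err}_P(h_i).
$$
The *excess error* of $h$ is $\mathrm{err}_P(h)-\min_{c\in\mathcal C}\mathrm{err}_P(c)$.

In the *noiseless* setting, $P=P_c$ has an arbitrary marginal $D$ on $\mathcal X$ and labels given by some $c\in\mathcal C$. In the *agnostic* setting, $P$ is arbitrary. A protocol is *$\epsilon$-accurate* if the clients' average expected excess error is at most $\epsilon$ for every $P$ in the setting.

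Throughout, $\epsilon\le1/100$, $L=\ln(1/\epsilon)$, and $C_0$ is a sufficiently large absolute constant.

### 2.2 Threat model

The server follows the protocol and has unlimited computing power. It knows the marginal $D$, so unlabeled data are free. An *attacker with $s$ labels* maps $T$ and $s$ fresh examples from $P$ to a classifier.

**Definition 2.1 (Attack Cost).** The attack cost of an $\epsilon$-accurate protocol is the least $s$ with the following property. For every $D$, some attacker with $s$ labels has expected excess error at most $2\epsilon$ on every $P$ in the setting with marginal $D$.

Like ordinary sample complexity, this is a worst-case quantity over distributions.

### 2.3 Main Results

1. **Q:** Can clients hide a model learned from noiseless labels?

   **A:** Beyond logarithmic factors, only with a key. The value of (1) is $\Theta(mL+\kappa/\epsilon)$ in the range of Theorem 5.3, and it is always $O(mL^2+\kappa/\epsilon)$.

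2. **Q:** Can a keyless protocol make the transcript worthless to the server?

   **A:** Yes, in agnostic learning. On large domains the value of (1) is $\Theta(\min\{m,d\}/\epsilon^2)$ for polynomially many clients. See Theorems 4.2 and 5.1.

3. **Q:** What limits secrecy on a small domain?

   **A:** The server's examples also teach it the noise. In high dimension the value of (1) becomes $\Theta(m\sqrt K)$. See Theorems 4.2 and 5.2.

## 3 Related Work

### 3.1 Protecting the model

Model protection has been studied for particular channels and algorithms. Xu et al. (2019) and Canetti and Karchmer (2021) consider a learner whose queries are observed. Maity and Chakrabarti (2025) analyze an eavesdropper who intercepts a client's updates. Kherani and Mitra (2025) shift the updates with the help of a secret channel. On the attack side, Fu et al. (2022) complete a partial model in vertical FL using a few labels. To our knowledge, no earlier work determines the attacker's PAC sample complexity over all protocols.

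### 3.2 Secret key agreement

Maurer (1993) and Ahlswede and Csiszár (1993) showed how correlated observations yield secret keys. Csiszár and Narayan (2004) treated many terminals. The closest formulation to ours is that of Tyagi et al. (2011). They characterize the functions of a known memoryless source that can be computed in secret from an observer of the transcript.

The classical converse in this area limits a client's secret to the information in its own data, which here is $m$ bits. Theorem 4.2 adapts that converse to learning. For noiseless labels it gives $O(m/\epsilon)$. Theorem 4.1 replaces the factor $1/\epsilon$ by a polylogarithm.

Our protocols use several known ideas:

- Keys from collisions go back to Merkle (1978). Relaying them along short paths appears in Chan et al. (2003) and Dinur and Hasson (2021).
- Nitinawarat et al. (2010) combine local keys into a group key.
- Privacy amplification is due to Bennett et al. (1988).
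- Routing by random walks follows Broder et al. (1994).

### 3.3 PAC learning

We use standard VC theory (Blumer et al., 1989; Haussler, 1995) and exponential weights (Littlestone and Warmuth, 1994). We also use mutual-information generalization bounds (Xu and Raginsky, 2017). The Hellinger step in Lemma B.2 is related to the bounds of Haussler and Opper (1997).

## 4 On the Sample Complexity of the Attacker

### 4.1 Upper Bound for Noiseless Labels

The first theorem assumes nothing about the protocol, not even accuracy. The attacker matches the clients on each target separately.

**Theorem 4.1 (Universal Attack).** Fix any protocol $\Pi$, any marginal $D$ and $\gamma\in(0,1]$. Let $\Lambda=\min\{L,\ 1+dL/(n\epsilon)\}$. There is an attacker with
$$
s=O\!\left(\frac{mL\Lambda+\kappa/\epsilon}{\gamma^2}\right)
$$
labels whose expected error is at most $(1+\gamma)\big(e_\Pi(P_c)+\epsilon\big)$ for every $c\in\mathcal C$.

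Apply this with $\epsilon/2$ and $\gamma=1/3$. Every $\epsilon$-accurate protocol then has attack cost $O(mL^2+\kappa/\epsilon)$. If $n\ge dL/\epsilon$, the cost is $O(mL+\kappa/\epsilon)$.

The attacker draws a concept $c'$ from its posterior. Suppose that $c'$ is at expected distance $\delta$ from the target. We show that a typical client of a keyless protocol then knows only about $m\delta$ bits about the target beyond $c'$, up to logarithms. The attacker's own $s$ examples carry order $s\delta$ such bits. Once $s$ is larger than $m$ by these logarithms, the clients can be accurate only if $\delta=O(\epsilon)$. See Appendix B.

**Remark.** It matters that the typical client learns. Suppose only client 1 must learn a random labeling of $m/(10\epsilon)$ equally likely points. It can publish its features and let the others publish all their labels elsewhere. The server then needs $\Omega(m/\epsilon)$ labels.

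### 4.2 Upper Bound for Arbitrary Labels

**Theorem 4.2 (Agnostic Attack).** For every keyless protocol $\Pi$ and marginal $D$, there is an attacker with
$$
s=O\!\left(\min\left\{\frac m{\epsilon^2},\ \frac{\sqrt{m|\mathcal X|}}{\epsilon}\right\}\right)
$$
labels whose expected error is at most $e_\Pi(P)+\epsilon$ for every $P$ with marginal $D$.

The proof is in Appendix C.

## 5 On the Cost That the Protector Can Impose

### 5.1 Keyless Protection from Label Noise

**Definition 5.1 (Room).** The class $\mathcal C$ has *room $N$* if there are disjoint sets $A,B\subseteq\mathcal X$, with $|A|=\lfloor d/2\rfloor$ and $|B|=2N$, and a label $b$, such that every labeling of $A$ extends to a concept equal to $b$ on $B$.

Splitting a shattered set shows that every class has room $\lfloor d/4\rfloor$. Parities have room $2^{\Omega(d)}$.

Moreover, every class has room $N$ once $|\mathcal X|\ge d+2N\cdot2^{2^d}$. To see this, fix $2^d$ concepts that shatter $d$ points. By pigeonhole, there are $2N$ other points on which each of these concepts is constant. At least half of the concepts take the same constant, and by Sauer's lemma they shatter $\lfloor d/2\rfloor$ of the $d$ points.

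**Theorem 5.1 (Maximal Attack Cost).** Suppose that $n\ge C_0d/\epsilon^2$, that $m\ge C_0\ln^3(K/\epsilon)$, and that $\mathcal C$ has room $n$. Let $\tau=\lceil\ln(2K)/\ln m\rceil$. There is a keyless agnostic protocol in which every client has expected excess error at most $\epsilon$ on every distribution, and whose attack cost is
$$
\Omega\!\left(\frac{\min\{m,d\}}{\tau^2\epsilon^2}\right).
$$

For $K\le\mathrm{poly}(m)$ we have $\tau=O(1)$. The bound is then optimal, by Theorem 4.2 and because $O(d/\epsilon^2)$ labels suffice with no transcript. For example, take $m=d$, $K=\lceil C_0/\epsilon^2\rceil$ and $1/\epsilon\le\mathrm{poly}(d)$. The server must buy a constant fraction of the size of the pooled sample.

The protocol splits $B$ into pairs of points. In the hard distribution, one unknown point of each pair has noisy labels. A client who sees a noisy label announces the pair but not the point. Two clients who announce the same pair then share a secret bit. The clients combine these bits into a group key and use it to mask their labels on $A$. A public test keeps the protocol accurate on all other distributions. See Appendices D and E.

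### 5.2 The Square-Root Law

**Theorem 5.2 (Attack Cost on Small Domains).** Let $2\le K\le\epsilon^{-4}$, let $d$ be sufficiently large in terms of $K$ and $\epsilon$, and let $m=\lceil C_0d/(K\epsilon^2)\rceil$. Every class of VC dimension $d$ has an $\epsilon$-accurate keyless agnostic protocol with attack cost $\Omega(m\sqrt K)$. If $|\mathcal X|=O(d)$, every such protocol has attack cost $O(m\sqrt K)$.

The implied constants do not depend on $K$ or $\epsilon$. The proof is in Appendix E.

### 5.3 Optimal Protection for Noiseless Labels

**Theorem 5.3 (Both Terms Are Necessary).** Let $n\ge C_0dL/\epsilon$, in the noiseless setting.

(a) If $1\le\kappa<d$, some $\epsilon$-accurate protocol has attack cost at least $\kappa/(16\epsilon)$.

(b) If $2m\le d$ and $m$ is sufficiently large in terms of $K$, some $\epsilon$-accurate keyless protocol has attack cost at least $\frac m2\ln\frac1{10\epsilon}$.

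The proof is in Appendix F.

## 6 Discussions

The attacker of Theorem 4.1 knows the marginal and has unlimited time. Both resources are needed, as Appendix G shows.

**Implications for unlabeled data.** An unknown marginal can play the role of label noise.

**Corollary 6.1 (Unknown Marginal).** Suppose that $n\ge C_0dL/\epsilon$, that $m\ge C_0\ln^3(K/\epsilon)$, and that $\mathcal C$ has room $n$. There is an $\epsilon$-accurate keyless protocol for noiseless labels against which an attacker who is not told $D$ needs $\Omega(\min\{m,d\}/(\tau^2\epsilon))$ examples to reach error $2\epsilon$.

**Implications for cryptography.** Against an efficient server, a short key drawn from the data can be stretched. No public-key primitive is required.

**Corollary 6.2 (Efficient Attackers).** Assume that one-way functions exist, and fix $\epsilon$ and $\eta\in(0,1)$. Let $\mathcal C$ be all labelings of $d$ points, $m=\lceil d^\eta\rceil$ and $K=\lceil8d/(\epsilon m)\rceil$. For large $d$, there is an $\epsilon$-accurate, keyless, polynomial-time protocol for noiseless labels against which polynomial-time attackers need $\Omega(d)$ labels. An unbounded attacker needs only $O(d^\eta)$.

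## 7 Conclusion and Future Work

Without a key, the clients' secrecy comes from the parts of the distribution that they observe but need not learn. With a known marginal and noiseless labels there is almost no such part. With label noise there can be enough to impose the full cost of learning on the server.

Three questions remain open. We do not know whether the second logarithm in Theorem 4.1 is needed when $n<dL/\epsilon$. We do not know whether the factor $\tau^2$ in Theorem 5.1 can be removed. Finally, Theorems 5.2 and 5.3(b) take the dimension large compared with $K$, and the optimal cost may be smaller when the two are polynomially related.

## References

- R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography, I. *IEEE Trans. Inf. Theory*, 1993.
- C. Bennett, G. Brassard and J.-M. Robert. Privacy amplification by public discussion. *SIAM J. Comput.*, 1988.
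- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Broder, A. Frieze and E. Upfal. Existence and construction of edge-disjoint paths on expander graphs. *SIAM J. Comput.*, 1994.
- R. Canetti and A. Karchmer. Covert learning. *TCC*, 2021.
- H. Chan, A. Perrig and D. Song. Random key predistribution schemes for sensor networks. *IEEE S&P*, 2003.
- I. Csiszár and P. Narayan. Secrecy capacities for multiple terminals. *IEEE Trans. Inf. Theory*, 2004.
- I. Dinur and B. Hasson. Distributed Merkle's puzzles. *TCC*, 2021.
- C. Fu et al. Label inference attacks against vertical federated learning. *USENIX Security*, 2022.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
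- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- N. Kherani and U. Mitra. ModShift: Model privacy via designed shifts. arXiv:2507.20060, 2025.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.
- D. Maity and K. Chakrabarti. On model protection in federated learning against eavesdropping attacks. arXiv:2504.02114, 2025.
- U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.
- R. Merkle. Secure communications over insecure channels. *CACM*, 1978.
- S. Nitinawarat, C. Ye, A. Barg, P. Narayan and A. Reznik. Secret key generation for a pairwise independent network model. *IEEE Trans. Inf. Theory*, 2010.
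- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- H. Tyagi, P. Narayan and P. Gupta. When is a function securely computable? *IEEE Trans. Inf. Theory*, 2011.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- J. Xu, K. Xu and D. Yang. Optimal query complexity for private sequential learning against eavesdropping. arXiv:1909.09836, 2019.
- X. Zhang, A. Huang, L. Fan, K. Chen and Q. Yang. Probably approximately correct federated learning. arXiv:2304.04641, 2023.

## Appendix A. Notations and Standard Facts

Information is measured in nats, and $\mathrm{dist}(g,h)=\Pr_{x\sim D}[g(x)\ne h(x)]$. We write $P_{g,\eta}$ for the distribution with marginal $D$ whose label is $g(x)$ flipped with probability $\eta$.

**(F1)** For any distributions $Q_W$ depending only on $W$, we have $I(X;Y\mid W)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid X,W)\,\|\,Q_W)$.

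**(F2)** For distributions $\nu,Q,Q'$ and any function $f$, Jensen's inequality gives
$$
\mathbb E_\nu f\le\mathrm{KL}(\nu\|Q)+\ln\mathbb E_Qe^f,\qquad \mathrm{KL}(\nu\|Q)+\mathrm{KL}(\nu\|Q')\ge-2\ln\sum_z\sqrt{Q(z)Q'(z)}.
$$

**(F3)** The following hold for a class of VC dimension $O(d)$.

- It has an $\epsilon$-cover of size $e^{O(dL)}$ under any marginal (Haussler, 1995).
- The expected uniform deviation of empirical from true error is $O(\sqrt{d/n})$. This remains true when errors are counted only on a fixed subset of $\mathcal X$ (Boucheron et al., 2013, Chapter 13).
- If $n\ge C_0dL/\epsilon$, then with probability at least $1-\epsilon/4$ every member consistent with the sample has error at most $\epsilon/4$ (Blumer et al., 1989).

**(F4)** Suppose that independent positive semidefinite matrices of dimension at most $K$ have norm at most 2, and that their sum has mean $\Delta I$. For $\lambda\le1$, all eigenvalues of the sum lie in $[(1-\lambda)\Delta,(1+\lambda)\Delta]$, except with probability $2Ke^{-\lambda^2\Delta/6}$ (Tropp, 2012).

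## Appendix B. Analysis for Theorem 4.1

There are finitely many deterministic attackers with $s$ labels. By the minimax theorem, it therefore suffices to prove Theorems 4.1 and 4.2 on average over an arbitrary finitely supported prior known to the attacker, with $s$ independent of the prior.

So let $P=P_\theta$ with $\theta$ random. Put $\bar e=\mathbb E\,e_\Pi(P_\theta)$ and $V_i=(R,S_i)$. A *statistic* $U$ is a finite-valued variable computed from $T$ and the attacker's own examples and coins. Define
$$
J(U)=\frac1K\sum_{i=1}^K I(\theta;V_i\mid T,U).
$$

Grouping the messages by sender gives a factorization
$$
\Pr[T=t\mid S,R]=\prod_i a_i(t,S_i,R).
$$
Hence, if the examples are i.i.d. from any distribution, the batches are independent given $(T,R)$. The same factorization, with private coins included, shows that $h_i$ is independent of $\theta$ and the attacker's data given $(T,V_i)$. We write $\Pr_Q$ for probabilities in a run on examples from $Q$.

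**Lemma B.1 (What a Typical Client Knows).** Let $U$ be a statistic, and let $q_U$ be a distribution whose support contains that of every $P_\theta$. Suppose that some $U^\circ$ is independent of $T$ given $\theta$, and that $(T,U^\circ)$ has the same law as $(T,U)$. Then
$$
J(U)\le\frac1K\,\mathbb E\sum_{z\in S}\ln\frac{P_\theta(z)}{q_U(z)}+2\kappa.
$$

*Proof.* We have $I(\theta;V_i\mid T,U)\le\kappa+I(\theta;S_i\mid T,U,R)$. Bound the last term by (F1), with reference distribution $\Pr_{q_U}(S_i\mid T,R)$. Given $(\theta,T,R)$, the statistic $U$ is independent of $S$. Both conditional laws of $S$ are products over clients, so their divergences add:
$$
\sum_iI(\theta;S_i\mid T,U,R)\le\mathbb E\ln\frac{\Pr_{P_\theta}(S\mid T,R)}{\Pr_{q_U}(S\mid T,R)}
=\mathbb E\sum_{z\in S}\ln\frac{P_\theta(z)}{q_U(z)}+\mathbb E\ln\frac{\Pr_{q_U}(T\mid R)}{\Pr_{P_\theta}(T\mid R)}.
$$
The equality is Bayes' rule. The last term is at most $\kappa$, because $\Pr_q(T\mid R)\le2^\kappa\Pr_q(T)$ and
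$$
\mathbb E\ln{\Pr}_{q_U}(T)=\mathbb E\ln{\Pr}_{q_{U^\circ}}(T)\le\mathbb E\ln{\Pr}_{P_\theta}(T)\le\mathbb E\ln{\Pr}_{P_\theta}(T\mid R).
$$
Both inequalities are the nonnegativity of KL divergence. The first is applied conditionally on $(\theta,U^\circ)$, and the second conditionally on $(\theta,R)$. ∎

In the noiseless setting, $\theta=c$. The attacker takes $s_1$ examples and flips each label with probability $1/4$, obtaining $Z$. It then draws $c'$ from the posterior of $c$ given $(T,Z)$. The law of $(T,Z,c,c')$ is symmetric in $c$ and $c'$. Let $\delta=\mathbb E\,\mathrm{dist}(c,c')$.

**Lemma B.2 (What the Attacker's Examples Carry).** $s_1\delta/8\le J(c')+s_1\bar e$.

*Proof.* Since $c'$ is independent of $c$ given $(T,Z)$,
$$
I(c;Z\mid T)=I(c;c'\mid T)+I(c;Z\mid T,c').
$$
For every $i$, the chain rule also gives
$$
I(c;Z\mid T)\le I(c;V_i\mid T)+I(c;Z\mid T,V_i)\le I(c;c'\mid T)+I(c;V_i\mid T,c')+I(c;Z\mid T,V_i).
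$$
Therefore
$$
I(c;Z\mid T,c')\le I(c;V_i\mid T,c')+I(c;Z\mid T,V_i). \tag{2}
$$

Let $\nu=\mathrm{law}(Z\mid T,c,c')$ and $Q_g=P_{g,1/4}^{\otimes s_1}$. By symmetry, $\mathrm{law}(Z\mid T,c')=Q_{c'}$. So the left side of (2) equals $\mathbb E\,\mathrm{KL}(\nu\|Q_{c'})$, and by symmetry it also equals $\mathbb E\,\mathrm{KL}(\nu\|Q_c)$. By (F2), it is at least
$$
-s_1\,\mathbb E\ln\!\big(1-(1-\tfrac{\sqrt3}2)\,\mathrm{dist}(c,c')\big)\ge s_1\delta/8.
$$

The last term of (2) is unchanged by conditioning on $h_i$. By (F1), it is at most
$$
\mathbb E\,\mathrm{KL}(Q_c\|Q_{h_i})=\tfrac{\ln3}2\,s_1\,\mathbb E\,\mathrm{dist}(c,h_i).
$$
Averaging over $i$ finishes the proof. ∎

**Lemma B.3 (Imitating a Client).** In either setting, let $U$ be a statistic and $\lambda\in(0,1]$. With $s_2$ further examples, the attacker can achieve expected error at most $(1+\lambda)\bar e+2J(U)/(\lambda s_2)$.

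*Proof.* Choose $i$ uniformly and let $w_1=\mathrm{law}(h_i\mid T,U)$. Let $\ell_t(h)$ be the 0–1 loss on the $t$-th new example, and set $w_{t+1}(h)\propto w_t(h)e^{-\lambda\ell_t(h)}$. Output a draw from $w_t$ for a uniform $t\le s_2$. For any distribution $\pi$, telescoping and (F2) give
$$
(1-e^{-\lambda})\sum_t\mathbb E_{w_t}\ell_t\le-\ln\mathbb E_{w_1}e^{-\lambda\sum_t\ell_t}\le\lambda\sum_t\mathbb E_\pi\ell_t+\mathrm{KL}(\pi\|w_1).
$$
Take $\pi=\mathrm{law}(h_i\mid\theta,T,U)$. It is independent of the new examples given $\theta$, and
$$
\mathbb E\,\mathrm{KL}(\pi\|w_1)=I(\theta;h_i\mid T,U)\le I(\theta;V_i\mid T,U).
$$
Take expectations and use $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. ∎

**Proof of Theorem 4.1.** Put $\bar\epsilon=\bar e+\epsilon$. We use one of two maps from a concept $c$ to a classifier $g$.

1. Run $\Pi$ on a fresh sample labeled by $c$, with a fresh key, and return a random client's output.
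2. Return the nearest member of a fixed $\epsilon$-cover of $\mathcal C$.

Both satisfy $\mathbb E\,\mathrm{dist}(c,g)\le\bar\epsilon$. Let $g'$ be the result of applying the map to $c'$. It is independent of everything else given $c'$, so $J(c',g')=J(c')$.

Apply Lemma B.1 with $U=(c',g')$, $U^\circ=(c,g)$ and $q_U=P_{g',\epsilon}$. For $z=(x,c(x))$,
$$
\ln\frac{P_c(z)}{P_{g',\epsilon}(z)}\le L\cdot\mathbf 1[g'(x)\ne c(x)]+2\epsilon. \tag{3}
$$
Let $\alpha$ be the expected fraction of $S$ that $g'$ misclassifies. We obtain
$$
J(c')\le m(L\alpha+2\epsilon)+2\kappa. \tag{4}
$$

The classifier $g'$ depends on $S$, so we need a generalization bound for $\alpha$. Apply (F2) conditionally on $(c,g')$, with $Q=P_c^{\otimes n}$ and $f$ the number of mistakes:
$$
n\alpha\le I(S;g'\mid c)+(e-1)\,n\,\mathbb E\,\mathrm{dist}(c,g')\le I(S;g'\mid c)+2n(\delta+\bar\epsilon).
$$
For map 1, let $S^*$ be the fresh sample labeled by $c'$. Given $c$, the variables $S,c',S^*,g'$ form a Markov chain. By (F1) and the bound (3),
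$$
I(S;g'\mid c)\le I(c';S^*\mid c)\le n\,\mathbb E\,\mathrm{KL}(P_{c'}\|P_{c,\epsilon})\le n(L\delta+2\epsilon).
$$
For map 2, (F3) gives $I(S;g'\mid c)=O(dL)$.

Using the map that attains the minimum in $\Lambda$, we get $\alpha=O(\Lambda(\delta+\bar\epsilon))$. By (4),
$$
J(c')\le\Gamma(\delta+\bar\epsilon)+2\kappa,\qquad\Gamma=O(mL\Lambda),
$$
where $\Gamma$ depends on neither $s_1$ nor the prior.

Choose $s_1=\lceil16\Gamma+\kappa/\epsilon\rceil$. Lemma B.2 gives $\delta/8\le(\delta+\bar\epsilon)/16+3\bar\epsilon$, so $\delta\le49\bar\epsilon$. Hence $J(c')\le(50\Gamma+2\kappa/\epsilon)\bar\epsilon$.

Finally, apply Lemma B.3 with $\lambda=\gamma/2$ and $s_2=\lceil8(50\Gamma+2\kappa/\epsilon)/\gamma^2\rceil$. The expected error is at most $(1+\gamma)\bar\epsilon$, using $s_1+s_2$ labels. ∎

## Appendix C. Analysis for Theorem 4.2

Lemma B.3 with $\lambda=\epsilon/2$ gives error at most $\bar e+\epsilon$ whenever $s_2\ge8J(U)/\epsilon^2$. We apply Lemma B.1 in two ways, each time with $U^\circ=U$.

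First, let $U$ be constant, and let $q_U$ have marginal $D$ and uniform labels. Then $J(U)\le m\ln2$, which gives $s=O(m/\epsilon^2)$.

Second, let $U$ consist of $s_1$ examples, with counts $N_z$. Put $q_U(z)=(N_z+1)/(s_1+2|\mathcal X|)$. Since $\mathbb E[1/(N_z+1)]\le1/((s_1+1)P(z))$, Jensen's inequality gives
$$
\mathbb E\,\mathrm{KL}(P\|q_U)\le\ln\sum_zP(z)^2\,\mathbb E\frac1{q_U(z)}\le\ln\frac{s_1+2|\mathcal X|}{s_1+1}\le\frac{2|\mathcal X|}{s_1}.
$$
As $U$ is independent of $S$ given $\theta$, we get $J(U)\le2m|\mathcal X|/s_1$. Taking $s_1=\lceil\sqrt{m|\mathcal X|}/\epsilon\rceil$ gives $s_1+s_2=O(\sqrt{m|\mathcal X|}/\epsilon)$. ∎

## Appendix D. Distilling a Group Key

Consider $N'$ *cells* with independent uniform hidden bits. Each example falls in each given cell with probability $p$, and is then *marked* with probability $1/8$, independently of the hidden bits. A marked example reveals its cell's bit to its holder. The clients publish the cells and marks of their examples. A cell is *exposed* if one of the server's examples falls in it.

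We say that the clients *distill $k_0$ bits against $s$ examples* if the following holds with probability at least $19/20$ over all cells, marks and coins. All clients compute the same $k_0$-bit string, and that string is uniform given the messages and the bits of the exposed cells.

**Lemma D.1.**

(a) Let $p=1/(2n)$ and $N'\le n$. Suppose that $\mu=N'/K$ is at least a large constant times $\ln^3(2K)$, and put $\tau'=\lceil\ln(2K)/\ln\mu\rceil$. The clients can distill $\Omega(\mu/\tau'^2)$ bits against $n/(16\tau')$ examples, in polynomial time.

(b) Let $u=\lceil m\sqrt K\rceil$ and $p=1/(2u)$. Let $N'\le u$ be sufficiently large in terms of $K$. The clients can distill $\Omega(N'/\sqrt K)$ bits against $u/2$ examples.

*Proof.* Each client uses only its first $\mathrm{Poisson}(m/2)$ examples. Some client runs out with probability $Ke^{-\Omega(m)}$. Up to this error, the events "client $i$ has a marked example in cell $j$" are independent, with probability $a=1-e^{-mp/16}$. When this event occurs, we call $i$ a *viewer* of $j$.

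Both parts use the following amplification step. Suppose some clients share $\ell$ bits, at least half of which are uniform and independent given the server's information and the remaining bits. They multiply by a public random binary matrix with $\lfloor\ell/4\rfloor$ rows. Except with probability $2^{-\ell/4}$, the matrix has full row rank on the good columns, and then the product is uniform.

**(a)** *The graph.* Here $a=\Theta(1/K)$, so a cell has exactly two viewers with probability $\Omega(1)$. Except with probability $e^{-\Omega(N')}$, we can keep a fixed number $M=\Theta(N')$ of such cells. They form a multigraph on the clients with $M$ independent uniform edges.

On the space orthogonal to the constants, its Laplacian $\mathcal L$ has mean $\Delta I$, where $\Delta=2M/(K-1)=\Theta(\mu)$. Put $\lambda=\mu^{-1/4}/2$. By (F4), its eigenvalues there lie in $(1\pm\lambda)\Delta$, except with probability $2Ke^{-\Omega(\sqrt\mu)}$.

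Then $W=I-\mathcal L/((1+\lambda)\Delta)$ is symmetric and stochastic, with nontrivial eigenvalues in $[0,2\lambda]$. It describes a walk that takes each incident edge with probability at most $1/\Delta$. For $t=4\tau'$ we have $(2\lambda)^t\le1/(2K)$. Hence all entries of $W^t$ and $W^{2t}$ lie in $[1/(2K),3/(2K)]$.

*The paths.* For $i<K$, an *$i$-route* is a walk of $2t$ steps from $i$, conditioned to end at $i+1$. Let $f_i(e)$ be the probability that it uses edge $e$. Each half of the route has density at most 3 with respect to a free $t$-step walk from its own endpoint. Summed over all starting vertices, free walks traverse $e$ at most $2t/\Delta$ times in expectation. Thus
$$
\sum_if_i(e)\le\varphi:=12t/\Delta,\qquad\sum_ef_i(e)\le2t.
$$

Draw $\ell=\lfloor1/(16t\varphi)\rfloor=\Theta(\mu/\tau'^2)$ independent $i$-routes for each $i$. By assumption, $\ell$ exceeds a large constant times $\ln(2K)$. Let
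$$
Y_i=\sum_{\text{all routes}}\ \sum_{e\in\text{route}}f_i(e).
$$
This is a sum of independent terms in $[0,2t\varphi]$, with mean at most $2t\varphi\ell\le1/8$. By Chernoff's bound, $Y_i\le1/4$ except with probability $e^{-\ell/3}$.

Reveal the routes in order, and discard any route that shares an edge with an earlier one. While the partial sum of $Y_i$ is at most $1/4$, a new $i$-route is discarded with conditional probability at most $1/4$. So, except with probability $Ke^{-\Omega(\ell)}$, we can keep $\ell'=\lfloor\ell/2\rfloor$ routes for every $i$. Shorten them to simple paths. All these paths are edge-disjoint.

*The key.* Each interior vertex of a path publishes the XOR of its two edge bits. Both endpoints then know the bit of the first edge. For paths with no exposed cell, these bits remain uniform and independent.

The number of $i$-paths with an exposed cell is dominated by $\mathrm{Bin}(s,2t\ell'p)$, whose mean is at most $\ell'/4$ for $s\le n/(16\tau')$. So it is at most $\ell'/2$ for all $i$, except with probability $Ke^{-\Omega(\ell)}$. Amplification gives the pairs $(i,i+1)$ independent uniform keys of $\lfloor\ell'/4\rfloor$ bits.

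Each client $1<i<K$ now publishes the XOR of its two keys. Everyone recovers the key of the pair $(1,2)$, and that key remains uniform. The failure probabilities sum to less than $1/20$.

**(b)** Here $Ka=\Theta(\sqrt K)$. Put $w=\max\{2,\lfloor Ka/2\rfloor\}=\Theta(\sqrt K)$. A cell has at least $w$ viewers with probability $\Omega(1)$. This follows from Chebyshev's inequality if $w>2$, and as in (a) if $w=2$. Assign each such cell to a uniformly random group of $w$ of its viewers.

Fix $K$ and let $N'\to\infty$. With probability tending to one, each of the $\binom Kw$ groups can keep $\ell=\Omega(N'/\binom Kw)$ cells. At most half of them are exposed, with probability tending to one, because $sp\le1/4$. Amplification gives the groups independent uniform keys of $\lfloor\ell/4\rfloor$ bits.

A *chain* is a sequence of distinct groups that covers all clients, with consecutive groups intersecting. There is a chain of length $r=\lceil(K-1)/(w-1)\rceil\le3K/w$. A chain yields one common secret bit. Take one unused key bit from each of its groups, and let a common member of each two consecutive groups publish their XOR.

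Over the $K!$ permuted copies of a chain, all groups occur equally often. Cycling through these copies yields
$$
(1-o(1))\,\frac\ell4\binom Kw\frac1r=\Omega(N'w/K)=\Omega(N'/\sqrt K)
$$
bits. ∎

## Appendix E. Analysis for Theorems 5.1 and 5.2

Take $A$ and $B$ from Definition 5.1. By complementing labels, assume $b=0$. Split $B$ into $N$ cells of two points, and call an example in a cell marked if its label is 1. The parameters are:

- for Theorem 5.1, $N=n$ and $p=1/(2n)$;
- for Theorem 5.2, $N=\min\{\lfloor d/4\rfloor,u\}$ and $p=1/(2u)$, where $u=\lceil m\sqrt K\rceil$.

Let $N'=\lceil N/4\rceil$, and let $k_0$ be the key length from the corresponding part of Lemma D.1. Put $v=\lceil\log_2(2K/\epsilon)\rceil$. The hypotheses of either theorem give $v\le k_0/2$. Put $k=\min\{|A|,\lfloor k_0/2\rfloor\}$, and fix distinct $x_1,\dots,x_k\in A$.

**The protocol.**

1. For each example in $B$, its holder publishes the cell and the label. Let $n_j$ be the number of examples in cell $j$.

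2. Public fair coins declare each cell open or closed, and the examples in open cells are published. For a set $O$ of cells, let
$$
G(O)=\max_{c\in\mathcal C}\sum_{(x,y)\in S:\ x\text{ in a cell of }O}c(x)(2y-1).
$$
This is the largest number of mistakes that a concept saves on $O$ compared with predicting 0. If $\sum_jn_j^2>(\epsilon n/8)^2$ or $G(\mathrm{open})>\epsilon n/8$, the clients publish everything, output an empirical risk minimizer and stop.

3. The clients run Lemma D.1 on the first $N'$ closed cells, using the zero string if a public step fails. Client $i$ obtains $(r_i,r_i')\in\{0,1\}^k\times\{0,1\}^v$. Client 1 publishes a random binary matrix $F$ and the vector $Fr_1\oplus r_1'$. Each client reports whether its own strings give the same vector. If any does not, all clients set $r_i=0$.

4. Client $i$ publishes its examples outside $B$, with each label at $x_j$ XORed with the $j$-th bit of $r_i$. Every client removes the masks. It predicts 0 on $B$, and elsewhere follows a concept with the fewest mistakes on the examples outside $B$.

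**Accuracy on every distribution.** A disagreement among the $r_i$ escapes detection with probability at most $K2^{-v}\le\epsilon/2$. Otherwise, the output of Step 4 makes at most $G(\mathrm{open})+G(\mathrm{closed})$ more mistakes on $S$ than the best concept.

Fix $S$ with $\sum_jn_j^2\le(\epsilon n/8)^2$. The variables $G(\mathrm{open})$ and $G(\mathrm{closed})$ have the same mean. Switching cell $j$ changes each by at most $n_j$, so each has variance at most $\frac14\sum_jn_j^2$ by the Efron–Stein inequality. Hence
$$
\mathbb E\,|G(\mathrm{closed})-G(\mathrm{open})|\le\epsilon n/8.
$$
Since $G(\mathrm{open})\le\epsilon n/8$ whenever Step 4 is reached, the expected number of extra mistakes is at most $3\epsilon n/8$.

Every output is a concept, or a concept set to zero on $B$. By (F3), passing from empirical to true errors adds at most $\epsilon/8$. Each client's expected excess error is therefore at most $\epsilon$.

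**The hard distributions.** Give each point of $B$ mass $p/2$. Divide the remaining mass, which is at least $1/2$, equally among $x_1,\dots,x_k$. This marginal is fixed and known to the attacker.

In each cell, a uniform hidden bit selects one point whose label is 1 with probability $1/4$. The other point always has label 0. This realizes the source of Appendix D.

Draw $\theta\in\{0,1\}^k$ uniformly and put $\beta=12\epsilon$. The label of $x_j$ equals $\theta_j$ with probability $1/2+\beta$. By Definition 5.1, some concept agrees with the Bayes classifier on the support.

We have $\mathbb E\sum_jn_j^2\le n+n^2p$. Every concept has nonpositive expected savings on every cell, so $\mathbb E\,G(\mathrm{open})=O(\sqrt{dn})$ by (F3). Both $d/n$ and $p$ are at most $\epsilon^2/C_0$. By Markov's inequality, Step 2 stops the protocol with probability at most $0.02$. There are fewer than $N'$ closed cells with probability at most $0.01$.

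**The attacker's error.** Suppose that $s$ is within the range of Lemma D.1 and that $s\le k/(128\beta^2)$. Consider an ideal experiment in which Step 2 never stops, and all clients replace the distilled strings by one independent uniform pair $(r,r')$.

The hidden bits of the closed cells are independent of $\theta$ and of all examples elsewhere. The server's examples depend on them only through exposed cells. So, by Lemma D.1, the real and ideal laws of $\theta$ and the attacker's view are within total variation distance $0.02+0.01+0.05<1/8$.

In the ideal experiment, the vector $Fr\oplus r'$ is independent of everything else in the attacker's view. The transcript depends on $\theta$ only through $\theta\oplus r$, which is independent of $\theta$.

Fix $j$. Condition on $\theta\oplus r$, the hidden bits and the other coordinates of $\theta$. The two laws of the attacker's view, for $\theta_j=0$ and $\theta_j=1$, have KL divergence at most
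$$
\frac sk\cdot2\beta\ln\frac{1+2\beta}{1-2\beta}\le\frac{16s\beta^2}k\le\frac18.
$$
By Pinsker's inequality, their distance is at most $1/4$. The attacker therefore mispredicts $\theta_j$ with probability at least $3/8$ in the ideal experiment, and at least $1/4$ in the real one. Its expected excess error is at least $\frac12\cdot2\beta\cdot\frac14=3\epsilon$, which exceeds $2\epsilon$.

**Proof of Theorem 5.1.** Here $\mu\ge m/4$ and $\tau'=O(\tau)$, so $k=\Omega(\min\{d,m/\tau^2\})$. The attack cost is
$$
\Omega\big(\min\{n/\tau,\ k/\epsilon^2\}\big)=\Omega\big(\min\{m,d\}/(\tau^2\epsilon^2)\big).\qquad∎
$$

**Proof of Theorem 5.2.** Here $k=\Omega(\min\{d/\sqrt K,m\})$. Since $d=\Theta(Km\epsilon^2)$ and $\epsilon^2\sqrt K\le1$, this is $\Omega(\epsilon^2m\sqrt K)$. The attack cost is $\Omega(\min\{u,k/\epsilon^2\})=\Omega(m\sqrt K)$. If $|\mathcal X|=O(d)$, Theorem 4.2 gives the upper bound $O(\sqrt{md}/\epsilon)=O(m\sqrt K)$. ∎

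## Appendix F. Analysis for Theorem 5.3

In both protocols, every client recovers the pooled sample and outputs a consistent concept. Accuracy follows from (F3).

**(a)** Take shattered points $x_0,\dots,x_\kappa$. The clients publish all examples, XORing the label at $x_j$ with the $j$-th key bit for $j\ge1$.

Give each of $x_1,\dots,x_\kappa$ mass $8\epsilon/\kappa$ and a uniform label. Give $x_0$ the remaining mass and label 0. The transcript is independent of the labels, so the attacker's expected error is at least
$$
4\epsilon(1-8\epsilon/\kappa)^s\ge4\epsilon(1-8\epsilon s/\kappa).
$$
Error $2\epsilon$ therefore requires $s\ge\kappa/(16\epsilon)$.

**(b)** Take $u=\lfloor m/\ln2\rfloor\le d$ shattered points. The clients publish all their features. The *type* of one of these points is the set of clients holding it.

For a type $E\ni1$, let $E^*=\{1\}\cup([K]\setminus E)$. This map is an involution without fixed points. By a public rule, match as many points of type $E$ as possible with points of type $E^*$. Client 1 publishes the XOR of the two labels of each matched pair, and all other labels are published. Every client holds a point of each pair, so it recovers all labels.

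Let the marginal and the labeling be uniform on the $u$ points. As $m\to\infty$, a client holds a given point with probability tending to $1/2$. The number of points of each type has mean $(2^{-K}+o(1))u$ and, by the Efron–Stein inequality, variance $O(Km)$. So the expected fraction of matched points tends to $1/2$.

If the attacker's examples miss a matched pair, each label in that pair is uniform given its view. For large $m$, its expected error is at least
$$
\tfrac15(1-2/u)^s\ge\tfrac15e^{-2s/m}.
$$
Error $2\epsilon$ therefore requires $s\ge\frac m2\ln\frac1{10\epsilon}$. ∎

## Appendix G. Analysis for Corollaries 6.1 and 6.2

**Proof of Corollary 6.1.** Use the protocol of Appendix E with $N'=N=n$, $p=1/(2n)$ and $k=\min\{|A|-1,\lfloor k_0/2\rfloor\}$. All cells are closed, and the clients mark examples by their own coins. Replace the test in Step 2 by the rule that everything is published if some label in $B$ is 1. Unless a key mismatch goes undetected, every output is consistent with $S$. Accuracy follows from (F3).

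In the hard distribution, all labels on $B$ are 0, and each cell's hidden bit selects the point that carries its mass $p$. The points $x_1,\dots,x_k$ have uniform labels and mass $12\epsilon/k$ each. One further point of $A$ has the remaining mass and label 0.

Let $s\le\min\{n/(16\tau),k/(48\epsilon)\}$. The attacker's examples miss a given $x_j$ with probability at least $3/4$. It errs there with probability at least $3/8$ in the ideal experiment, and at least $1/4$ in the real one. Its expected error is at least $3\epsilon$. ∎

**Proof of Corollary 6.2.** Use $N'=\lfloor d/2\rfloor$ single points as cells, with their labels as hidden bits and marks chosen by coins. The clients publish all features. If more than $\epsilon n/4$ examples fall in cells, they publish all labels too.

Otherwise they run Lemma D.1(a). Here $\mu=\Theta(d^\eta)$ and $\tau'=O(1)$, so the key has $\Omega(d^\eta)$ bits. The clients always obtain equal strings, because labels are noiseless. They stretch the key with a pseudorandom generator (Håstad et al., 1999). They then publish the labels outside the cells, using one mask bit per point.

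Each client learns the labels of all sampled points outside the cells. The unsampled points have expected mass at most $d/n\le\epsilon/8$. If the cells have mass above $\epsilon/2$, all labels are published with probability $1-o(1)$. The protocol is therefore $\epsilon$-accurate for large $d$.

For the hard distribution, give each cell mass $1/(2n)$, spread the remaining mass evenly over the other points, and choose all labels uniformly. The cells have total mass at most $\epsilon/32$, so the clients run the key agreement with probability $1-o(1)$.

Let $s\le\min\{d/8,n/(16\tau')\}$, a bound of order $d$. Replacing the key by an independent uniform string changes the experiment by at most $1/20+o(1)$. Replacing the generator's output by uniform bits then changes an efficient attacker's error negligibly.

In the resulting experiment, the attacker misses each point outside the cells with probability at least $3/4$, and so errs on it with probability at least $3/8$. Its real expected error exceeds $1/4$, and hence $2\epsilon$. The $O(d^\eta)$ bound for unbounded attackers is Theorem 4.1. ∎
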